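# How Often Can the Dominant Peak of a Deterministic MDP Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal behavior in a deterministic Markov Decision Process (MDP) with positive reward sources can be explained by naming its dominant peak, the sources that the agent ends up collecting forever. We determine how many times this explanation can change as the discount factor moves from 0 to 1. With $k$ sources, each on a cycle of length at most $\phi$, the worst-case number of changes is
$$k^{\Theta(\min\{\log(k\phi),\ \log^2 k\})},$$
with no restriction on the size of the state space. For grid worlds the answer is $k^{\Theta(\log k)}$. For unrestricted cycle length it is $k^{\Theta(\log^2 k)}$, which exceeds the largest possible number of breakpoints of a parametric shortest path problem on $k$ vertices. All lower bounds are attained by two peaks that take turns being dominant.

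## 1 Introduction

A Markov Decision Process describes an agent that moves between states and collects rewards, with a reward $t$ steps away weighted by $\gamma^t$. The discount factor $\gamma\in(0,1)$ is usually chosen by the designer. An explanation of the agent's behavior therefore depends on a number that could have been chosen differently.

Bertram, Yang and Wei [1] and Bertram and Wei [2] study deterministic, fully connected MDPs with few positive reward sources. They describe the value function by peaks, which are built from the rewards, the distances between them and their minimum cycle lengths. This description is independent of the size of the state space. In [3], Bertram and Wei use it to explain the optimal policy by reporting the dominant peak and the rewards collected on the way to it.

We ask how often this explanation can change as the agent becomes more patient. One might expect the agent to move on to ever larger and more distant peaks, changing its destination at most once per source. We show that, in the worst case:

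1. the number of changes is $k^{\Theta(\log^2 k)}$ for $k$ sources in an arbitrarily large state space;
2. it is $k^{\Theta(\log k)}$ in a two-dimensional grid world without obstacles;
3. the minimum cycle length governs the transition between these two rates.

The upper bounds apply to the whole optimal trajectory, so they also cover the collected rewards.

## 2 Related Work

Smallwood [4] studied the intervals of discount factors on which a policy is optimal, and Hordijk, Dekker and Kallenberg [5] compute them by linear programming. Turner [6, Appendix F.4] characterizes the deterministic environments in which a change can occur.

The closest counting results concern parametric shortest paths. With $n$ vertices and weights linear in one parameter, there are at most $n^{O(\log n)}$ breakpoints [7]. This is attained [8, 9], even in planar graphs [10], while series-parallel graphs have only linearly many [11]. The upper bound remains $n^{O(\log n)}$ for polynomial weights of fixed degree [10]. Chillara, Gajjar and Raja proved the same for any fixed number of parameters (see [12, Section 2]). Discounting differs because the duration of each leg of a route rescales everything collected afterward. Our bounds show that this raises the growth rate.

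Our upper bound combines Gusfield's halving argument [7] with the repeated composition of envelopes used by Lueker, Megiddo and Ramachandran [13]. Section 4.4 adapts the recursion of Carstensen [8] and Mulmuley and Shah [9], and uses Barrington's theorem [14]. We choose rewards by potential-based shaping [15].

We know of no earlier bound on the number of changes in terms of the reward sources, or of the rate $k^{\Theta(\log^2 k)}$ for a one-parameter path problem.

## 3 Review of Key Concepts

An MDP here is a finite, strongly connected directed graph with state rewards $r(s)\ge0$. The *sources* are the states with positive reward, and we assume there is at least one. The value $V(s)$ is the maximum of $\sum_{t\ge0}\gamma^t r(s^{(t)})$ over trajectories starting at $s$. Ties are broken by a fixed order on actions. Logarithms are to base 2.

Let $\delta(u,v)$ be the distance from $u$ to $v$. Let $d(u,v)$ be the least positive length of a walk from $u$ to $v$, so that $d(u,u)$ is the *minimum cycle length* of $u$. Since rewards are nonnegative,
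$$V(u)=r(u)+\max_{v\text{ a source}}\gamma^{d(u,v)}V(v). \tag{1}$$
Call the hop $(u,v)$ *tight* if it attains this maximum. The optimal trajectories are exactly the concatenations of shortest walks along tight hops.

**Definition 1.** The *dominant peak* at $s$ is the set of sources collected infinitely often by the optimal policy from $s$. It *changes $N$ times* if it differs at each two consecutive terms of some increasing sequence of $N+1$ discount factors. Let $N(k,\phi)$ be the largest such $N$ over all initial states in all MDPs with at most $k$ sources, each of minimum cycle length at most $\phi$.

In [3] the destination is described as a local maximum reached by climbing $V$. Definition 1 also covers directed graphs, where $V$ can decrease along an optimal trajectory.

The destination cannot be found by comparing only the baseline and combined peaks, as [3, Section 4.1] suggests. Take a corridor with cells $-2,\dots,4$, rewards $3,2,9$ at cells $-2,2,4$, and $\gamma=1/2$. The baseline values $\gamma^{\delta}r/(1-\gamma^2)$ at cell $0$ are $1$, $2/3$ and $3/4$. Yet the agent goes to cell $4$ and earns $5/4$, because it collects the middle reward once on the way. Such *delta rewards* drive our lower bounds. We use no theorem from [1–3].

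## 4 Methodology

Our main result is the following.

**Theorem 1.** *For all sufficiently large $k$ and all $\phi\ge1$,*
$$\log N(k,\phi)=\Theta\big(\log k\cdot\min\{\log(k\phi),\log^2k\}\big),$$
*with absolute implied constants. For rectangular grid worlds, the worst-case number of changes is $k^{\Theta(\log k)}$.*

We prove the upper bound first. We then build a network whose output oscillates and realize it as a grid world. Finally we compress the network, which gives the lower bound for longer cycles.

### 4.1 Bounding the Number of Changes

Intuitively, a source with a short cycle cannot justify a long detour, because an agent that valued it so highly would stay there. This is how $\phi$ enters the bound.

**Theorem 2.** *Let $k\ge2$ and $W=\min\{k\phi+1,(2k)^{\lceil\log k\rceil}\}$. For any MDP as in Definition 1 and any initial state $s$, the range $(0,1)$ splits into $(kW)^{O(\log k)}$ points and open intervals, on each of which the set of optimal trajectories from $s$ is constant.*

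*Proof.* A *route* $P$ is a sequence of $t\le k$ hops from a source $u$ to a source $v$. Let $L_P$ be its duration. Let $A_P(\gamma)$ be the discounted sum of the rewards at the starting points of its hops, a polynomial with at most $k$ terms. Put $f_P(x)=A_P+\gamma^{L_P}x$. By (1), $f_P(V(v))\le V(u)$, with equality exactly when all hops are tight. In that case we call $P$ tight.

Every source $w$ satisfies $V(w)\ge r(w)+\gamma^\phi V(w)$. A tight hop $(w,w')$ therefore has $\gamma^{d(w,w')}V(w')\ge\gamma^\phi V(w)$. Along a tight route this gives
$$\gamma^{L_P}V(v)\ge\gamma^{t\phi}V(u)\ge\gamma^{t\phi+\delta(u,v)}V(v).$$
Since $V(v)>0$,
$$\delta(u,v)\le L_P\le\delta(u,v)+k\phi. \tag{2}$$

For fixed $\gamma$, we build lists $\mathcal L^t_{uv}$ of $t$-hop routes in $\lceil\log k\rceil$ rounds. The list $\mathcal L^1_{uv}$ contains the single hop. Round $j$ treats $2^{j-1}<t\le\min\{2^j,k\}$ as follows.

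1. Form all concatenations of a route in $\mathcal L^{\lceil t/2\rceil}_{uw}$ with a route in $\mathcal L^{\lfloor t/2\rfloor}_{wv}$, over all sources $w$.
2. Keep one route for each linear piece of the upper envelope of their functions $f_P$, breaking ties in a fixed order.
3. Discard routes that violate (2).

If a tight $t$-hop route from $u$ to $v$ exists, then $\mathcal L^t_{uv}$ contains one. Indeed, by induction some candidate is tight, so the envelope equals $V(u)$ at $x=V(v)$. A route kept in step 2 attains this value. It is therefore tight and survives step 3.

Suppose the earlier lists have size at most $q$. For each $w$, the envelope of the candidates is a composition of two increasing convex functions with at most $q$ pieces each, so it has fewer than $2q$ pieces. The new list thus has size at most $2kq$. Its routes have distinct durations, so (2) also bounds its size by $k\phi+1$. All lists therefore have size at most $W$.

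Now let $\gamma$ vary in an interval on which the earlier lists are constant. The order of the slopes $\gamma^{L_P}$ does not depend on $\gamma$. The next round is determined by the signs of the differences $A_P-A_Q$ and of the $3\times3$ determinants with rows $(1,\gamma^{L_P},A_P)$. These are $(kW)^{O(1)}$ polynomials with $O(k)$ terms each. By Descartes' rule of signs, each is identically zero or has $O(k)$ positive roots. Each round therefore multiplies the number of cells in the partition by $(kW)^{O(1)}$.

Following tight hops from $u$ until a source repeats shows that
$$V(u)=\max\left(A_P+\gamma^{L_P}\frac{A_C}{1-\gamma^{L_C}}\right).$$
Here $P$ is an empty or listed route from $u$ to some $v$, and $C$ is a listed route from $v$ to itself. After clearing denominators, comparing two such expressions involves $O(k)$ terms. One more refinement therefore fixes a formula for each $V(u)$. A last refinement fixes the tight hops out of $s$ and out of every source. ∎

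This proves both upper bounds in Theorem 1, since a grid world has $\phi\le2$.

### 4.2 Making the Value Oscillate

For the lower bounds we first allow signed rewards that are quadratic in a parameter $\lambda$.

**Definition 2.** A *network* is an acyclic directed multigraph with an entry and an exit, in which every vertex lies on an entry–exit path. Each edge carries a map $x\mapsto a_e(\lambda)+\mu_ex$. The *offset* $a_e$ is a polynomial of degree at most two, and the *multiplier* $\mu_e$ is a positive constant. The value of a path on input $x$ is obtained by applying its maps from the exit back to the entry. The *output* $F(\lambda,x)$ is the largest value of a path.

Joining networks in series composes their outputs. *Scaling* a network by $M>0$ means multiplying all its offsets by $M$. The output then becomes $MF(\lambda,x/M)$.

Let $B\subset[1-h,1+h]$ be a finite set whose elements are at least $g$ apart. Call $B$ *fine* if $0<g\le h$ and $h^3\le c_0g^2$, where $c_0$ is a sufficiently small absolute constant. This implies $h^2\le c_0g$ and $h\le c_0$.

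The *selectors* $Q_1,Q_2,Q_3$ are networks with one parallel edge for each $b\in B$. Writing $u=b-1$, their respective maps are
$$y\mapsto by-u^2,\qquad y\mapsto by-u^2/b,\qquad y\mapsto (y-2u^2)/b^2.$$
With $(p_1,p_2,p_3)=(1,1,-2)$, edge $b$ of $Q_i$ has multiplier $b^{p_i}$ and offset $-|p_i|u^2/b^{i-1}$.

On an input $y=2\operatorname{sgn}(p_i)w$ with $|w|\le2h$, this edge has value
$$y+|p_i|\big(w^2-(w-u)^2\big)+O(h^3).$$
We say that $y$ *calls for* $b$ at $Q_i$ if $|w-u|\le g/16$. For fine $B$, edge $b$ is then the best edge, and the output is $y+O(h^2)$.

The next theorem shows that four copies of an oscillating network, joined by three selectors, oscillate $|B|$ times as often as one copy.

**Theorem 3.** *Let $B$ be fine and $T\ge0$. There are $|B|^T$ disjoint closed intervals in $[-1,1]$, each with an increasing affine map $\rho=\rho(\lambda)$ onto $[-1,1]$, with the following property. For every*
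$$y(\rho)=-\kappa\rho^2+\xi\rho+\zeta,\qquad \tfrac12\le\kappa\le2,\quad|\xi|\le4,$$
*there is a network $[y]$ whose output is $x+y(\rho)$ whenever $\lambda$ lies in one of the intervals and $|x|\le1$.*

*The network consists of $4^T$ single edges of multiplier $1$, alternating in series with $4^T-1$ scaled selectors. Each scale is at most $(2/h^4)^T$. For the stated $\lambda$ and $x$, the input to each selector, divided by its scale, calls for an element of $B$.*

*Proof.* For $T=0$, take $\rho=\lambda$ and a single edge. Assume the statement for $T$. On each old interval and for each $b\in B$, put
$$f=(1+b)\rho-2(b-1).$$
The new intervals are given by $|f|\le h^2$, with coordinate $\rho'=f/h^2$. On such an interval,
$$\rho=\frac{2u+f}{2+u}=u+O(h^2).$$
Since $B$ is fine, the new intervals are disjoint and lie inside the old ones.

Given the target $-\kappa\rho'^2+\xi\rho'+\zeta$, let $\sigma=\xi h^2/\kappa$, so that $|\sigma|\le8h^2$. The induction hypothesis applies to each of
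$$\begin{aligned}
y_0&=-\rho^2/2-2\rho+\sigma(\rho+2), & y_1&=-2\rho^2+\sigma(\rho-2),\\
y_2&=-\rho^2+4\rho, & y_3&=-\rho^2/2-2\rho.
\end{aligned}$$
Join the following in series, from entry to exit:
$$[y_0],\ Q_1,\ [y_1],\ Q_2,\ [y_2],\ Q_3,\ [y_3].$$

Take $\lambda$ in a new interval belonging to $b$, and take $|x|\le2h^4$. Working back from the exit, the inputs to $Q_3,Q_2,Q_1$ are respectively
$$-2u+O(h^2),\qquad 2u+O(h^2),\qquad 2u+O(h^2).$$
All three call for $b$. Each $[y_i]$ receives an input of size $O(h)$, hence at most $1$. The output is therefore exactly
$$\begin{aligned}
x+y_0+y_3+by_1+b^2y_2-4u^2
&=x-(1+b)^2\rho^2+4(b^2-1)\rho-4u^2+\sigma f\\
&=x-f^2+\sigma f.
\end{aligned}$$

Scale the whole network by $\kappa/h^4$ and add $\zeta$ to its first offset. For $|x|\le1$, the output is now $x-\kappa\rho'^2+\xi\rho'+\zeta$. The claims about size and scales follow from the construction. ∎

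Take $y=-\rho^2$ and input $0$. The output is $0$ at the midpoint of each interval and $-1$ at its endpoints. We *fork* the network by adding an edge of offset $-1/2$ from the entry to a second exit, also with input $0$. The exit used by the best path then changes at least $2|B|^T$ times.

### 4.3 Dominance in Grid Worlds

We now turn $\lambda$ into a discount factor. Suppose that every multiplier of a forked network is $\gamma_0^{\ell_e}$, where $\gamma_0\in[1/2,1)$ and $\ell_e\ge4$ is an integer. Replace each edge $e=(u,v)$ by a path of $\ell_e$ steps, and put $\gamma=\gamma_0+\eta\lambda$ for a small $\eta>0$.

Let $R_e(\gamma)$ be the discounted payoff on this path, including $u$ and excluding $v$. We will choose payoffs and potentials $\Phi_v$ so that, uniformly for $|\lambda|\le1$ as $\eta\to0$,
$$R_e(\gamma)+\gamma^{\ell_e}\Phi_v(\gamma)-\Phi_u(\gamma)=\eta^2a_e(\lambda)+O(\eta^3). \tag{3}$$

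The first three interior states of each path suffice for this. The functions $\gamma,\gamma^2,\gamma^3$ can match any three Taylor coefficients, of orders $0,1,2$, at $\gamma_0$. The required payoffs are bounded by an absolute constant times the largest of those coefficients in absolute value. For $\eta\le1$, the Taylor coefficients of $\eta^2a_e((\gamma-\gamma_0)/\eta)$ are bounded by the coefficients of $a_e$. The payoffs therefore stay bounded as $\eta\to0$.

At each exit, let $\Phi$ be the payoff of remaining there forever. By (3), a trajectory that follows a network path and remains at its exit earns
$$\Phi_{\rm entry}(\gamma)+\eta^2\cdot(\text{value of the path})+O(\eta^3). \tag{4}$$
For small $\eta$, the changes of exit are thus changes of dominant peak, provided that all optimal trajectories have this form.

**Theorem 4.** *For every $T\ge1$, there is a rectangular grid world with $O(8^T)$ cells and no obstacles in which the dominant peak changes at least $2^{T^2}$ times. This also holds if the agent is allowed to stay in place.*

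*Proof.* Let $n=2^T$ and $B=\{\gamma_0^{8j}:0\le j<n\}$. For $\gamma_0$ close to $1$, this set is fine with $h=n(1-\gamma_0^8)$ and $g=(1-\gamma_0^8)/2$. Draw the forked network of Theorem 3 along a horizontal road, with each selector replaced by a ladder.

```
                        o-->o
                        ^   v
        o-->o   o-->o   o   o
        ^   v   ^   v   ^   v
2<--s-->o-->o-->o-->o-->o-->o-->1
```

*Figure 1: The track for $T=1$, with entry $s$ and exits 1 and 2. Each arrow is four grid steps. Arrows mark the forward direction, but the agent may move in any direction.*

Give every drawn edge multiplier $\gamma_0^4$. In $Q_1$ and $Q_2$, put the rung for $b=\gamma_0^{8j}$ at height $4j$. In $Q_3$, put it at height $8(n-1-j)$. Crossing a ladder by this rung has multiplier $b^{p_i}$ times a constant independent of $b$.

Give the rails offset zero, and divide each rung's offset by the multiplier of the climb to it. Compensate for each ladder's constant factor by rescaling all later offsets. This preserves the values of all paths on input $0$.

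The *track* consists of the cells on the drawn edges and one extra cell beyond each exit. Two track cells are adjacent in the grid only if they are consecutive in the drawing. We give track cells payoffs $-c(s)$, and refer to $c(s)$ as a cost. The exits and the extra cells cost zero, and $\Phi=0$ at the exits. At any other network vertex $u$, put
$$c(u)=27M_u,\qquad \Phi_u=-M_u(27+9\gamma+3\gamma^2+\gamma^3).$$
To satisfy (3), the three interior cells of each edge leaving $u$ get costs $9M_u$, $3M_u$ and $M_u$, plus corrections bounded independently of $M_u$ and $\eta$.

Let $D(s)$ be the total cost of the cells reachable from $s$ by one or more forward moves. Choose the $M_u$ sufficiently large, working backward from the exits. Each vertex has at most two outgoing edges, and $27>2(9+3+1)$. We therefore obtain $c(s)>D(s)\ge0$ at every track cell other than the four of cost zero. Give every cell off the track a cost $K_0$ larger than the total cost of the track.

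Consider a track cell $s$ of positive cost. The least discounted cost from a forward neighbor is at most $D(s)$. From a backward neighbor, from a cell off the track, or from $s$ itself, the first cost alone exceeds $D(s)$. Every optimal trajectory therefore moves forward to an exit and then remains on its two free cells. So (4) applies.

Finally, add $K_0$ to every payoff. This preserves the optimal trajectories, makes all track rewards positive, and makes all other rewards zero. The track fits in a rectangle with $O(4^Tn)$ cells, and there are at least $2n^T$ changes. ∎

Here $V$ increases strictly until the exit is reached, so the dominant peak is also the local maximum considered in [3].

### 4.4 Compressing the Selectors

A selector uses $|B|$ edges. With longer cycles available, we can instead represent its choices by paths through a much smaller network.

Throughout this section, $T$ is sufficiently large and $1\le m\le T$. Set
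$$n=2^T,\qquad I=mn,\qquad\Lambda=48I,\qquad Y=2^{6mT}\ge\Lambda^{3m}.$$
Let $J_a$ be the set of integers with $a$ digits in base $\Lambda$, all in $\{0,\dots,n-1\}$, with leading zeros allowed and $J_0=\{0\}$.

We first need a graph with additive weights whose best paths are tangent to a single parabola.

**Theorem 5.** *There is a layered graph with one entry, one exit, $2^{O(T)}$ edges and fewer than $2\cdot3^m$ layers of edges. It has weights $\alpha_ez+\beta_e$ and an "intended" path for each $j\in J_m$, such that:*

1. *The intended path has weight $2jz-j^2$. If $|z-j|\le1/8$, it exceeds every other path by at least $1/4$.*
2. *Each $3^m\alpha_e$ is an integer of absolute value at most $Y$. Along every path, $\sum|\alpha_e|\le Y$ and $\sum|\beta_e|\le Y$.*
3. *In each layer, $\alpha_e$ and $\beta_e$ on the intended path are respectively a linear and a quadratic form in the digits of $j$, with coefficients bounded by $Y$. Each digit can be read from the edge used in a fixed layer.*

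*Proof.* For $0\le a\le m$ and $|\theta|\le1/(8I)$, we define a graph $G_a(\theta)$ whose vertex layers are copies of $\{0,\dots,I\}$. The graph $G_0(\theta)$ has edges $i\to i$ of weight $-z^2+\theta iz$.

For $a\ge1$, put $(t_1,t_2,t_3)=(\theta-1,2,-1)$. Let copy $s$ be $G_{a-1}(3t_s/\Lambda)$, with $z$ replaced by $z/\Lambda$ and all weights multiplied by $\Lambda^2/3$. This is allowed because $6/\Lambda=1/(8I)$. The graph $G_a(\theta)$ consists of the following in series:

- copy 1;
- edges $i\to i+d$ of weight $-d^2/2-\theta id$;
- copy 2;
- edges $i\to i-d$ of weight $-d^2/2$;
- copy 3.

Here $0\le d<n$, and only edges with endpoints in range are included. For $j=\Lambda j'+d$, the intended path follows the intended paths for $j'$ in the three copies, and steps up and down by $d$ between them. From $i$ it returns to $i$, and it exists whenever $i\le I-an$.

We claim that for $j\in J_a$ and $|z-j|\le1/8$, the intended path from $i$, if it exists, has weight
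$$w=-(z-j)^2+\theta i(z-j),$$
and every unintended path from $i$ has weight at most $w-1/4$. This is clear for $a=0$.

For the induction step, put $\rho=z-\Lambda j'$. Then $|\rho|\le n$, so $|z/\Lambda-j'|\le1/8$. Copy $s$, entered at $i_s$, contributes $-\rho^2/3+t_si_s\rho$ on its intended path. Any other path contributes at least $\Lambda^2/12$ less.

Suppose all three copies are traversed as intended, with steps $d_1$ up and $d_2$ down. Then $\sum t_si_s=\theta i+d_1+d_2$, and the total weight is
$$-\tfrac12(\rho-d_1)^2-\tfrac12(\rho-d_2)^2+\theta i(\rho-d_1).$$
This equals $w$ when $d_1=d_2=d$. Since $|\rho-d|\le1/8$ and $|\theta i|\le1/8$, it is otherwise at most $w-1/4$.

If some copy is traversed differently, the total is at most $5In+n-\Lambda^2/12<-1$, whereas $w\ge-1/32$. This proves the claim.

Take the paths from $0$ to $0$ in $G_m(0)$. Their terms in $z^2$ always sum to $-z^2$, and deleting these terms gives property 1.

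Each remaining coefficient is at most $\Lambda^{2m}$ in absolute value. A nonzero $\alpha_e$ equals $(\Lambda/3)^m\theta i$, where $\theta$ is a parameter at depth $m$ of the recursion and so lies in $\Lambda^{-m}\mathbb Z$. This gives property 2.

On an intended path, the vertex in each layer is the sum of a fixed subset of the digits, and each digit occurs as an upward step. This gives property 3. ∎

Using this graph as a selector introduces an error, because offsets are multiplied by the earlier multipliers. Theorem 3 magnifies errors by as much as $(2/h^4)^T$, so we must cancel this error to high order. We do so by having the path compute its own error.

We use the following facts about Boolean circuits of fan-in two.

- Any function of $T$ bits has depth $O(T)$. The sum of $A$ numbers with $q$ bits has depth $O(\log(Aq))$. Consequently, the product of $q$ numbers with $q$ bits has depth $O(\log^2q)$ [16].
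- **Barrington's theorem** [14]. A circuit of depth $\Delta$ can be simulated by a fixed sequence of at most $4^\Delta$ instructions. Each instruction reads one specified input bit and accordingly applies one of two permutations to a state in $\{1,\dots,5\}$. Starting from state $1$, the final state differs from $1$ exactly when the circuit outputs $1$.

For a large absolute integer constant $C_1$ and $T\ge C_1$, set
$$K=2^{C_1T},\qquad\varepsilon=(KY)^{-10},\qquad\gamma_0=\exp\left(-\frac{\varepsilon}{2\cdot3^mK}\right).$$
The set $B=\{\exp(\varepsilon j):j\in J_m\}$ has $2^{mT}$ elements. It is fine with $h=2\varepsilon Y$ and $g=\varepsilon$.

**Theorem 6.** *Each selector $Q_i$ on this set $B$ has a substitute network with $2^{O(T)}$ edges, constant offsets, and multipliers $\gamma_0^\ell$ with integers $|\ell|\le2Y$. The substitute's output is $\exp(\varepsilon Y)$-Lipschitz in its input. It is within $2\varepsilon^{5T}$ of the output of $Q_i$ on every input that calls for an element of $B$.*

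*Proof.* Write $p=p_i$ and $b=\exp(\varepsilon j)$.

*Selecting the path.* Join $K$ copies of the graph of Theorem 5 in series. Give edge $e$ the multiplier $\exp(p\varepsilon\alpha_e/(2K))$ and the offset $|p|\varepsilon^2\beta_e/K$. Property 2 gives the claimed form of the multipliers and the Lipschitz bound.

An input calling for $b$ has the form $y=2\operatorname{sgn}(p)\varepsilon z$ with
$$|z-j|\le1/16+O(\varepsilon Y^2)\le1/8.$$
Consider a path whose original weights in the $K$ copies have average $\alpha z+\beta$. Its value is
$$y+|p|\varepsilon^2(\alpha z+\beta)+O(\varepsilon^3Y^3).$$
The path that is intended for $j$ in every copy therefore wins by at least $\varepsilon^2/(5K)$. Its multiplier is exactly $b^p$.

Let $E(j)$ be the offset of edge $b$ of $Q_i$ minus the total offset of this path. Both offsets are $-|p|\varepsilon^2j^2+O(\varepsilon^3Y^3)$, so $E(j)=O(\varepsilon^3Y^3)$.

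*Computing the error.* Let $A_1(j)$ be the total offset of the intended path through one copy. Summing over the $K$ copies gives
$$E(j)=-|p|\frac{(b-1)^2}{b^{i-1}}-A_1(j)\prod_{s=0}^{\log K-1}\left(1+b^{p2^s/K}\right). \tag{5}$$

Call $\prod_{a=1}^mF_a(d_a)$ a *product function* of the digits $d_a$ of $j$. Every power of $b$ is a product function. By property 3, $A_1$ is a sum of at most $2\cdot3^mm^2$ product functions. All the factors $F_a$ can be taken bounded by $2^{O(T^2)}$.

Round their values to $T^4$ binary places and evaluate (5) exactly from the rounded values. The result $\widetilde E(j)$ has $T^{O(1)}$ bits. Its error is at most $2^{O(T^3)-T^4}$, which is at most $\varepsilon^{5T}$ because $\log(1/\varepsilon)\le70T^2$.

Each digit has $T$ bits, so looking up the rounded factors takes depth $O(T)$. The sums take depth $O(T)$. The products take depth $O(\log^2T)$, since $m\le T$ and $\log K\le T^2$. Expand the positive and negative parts of $\widetilde E$ in binary, omitting bits that always vanish. We obtain
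$$\widetilde E(j)=\sum_{\nu=0}^{q-1}w_\nu\chi_\nu(j),\qquad q=T^{O(1)},\qquad\sum_\nu|w_\nu|=O(\varepsilon^3Y^3),$$
where each $\chi_\nu$ is Boolean and has depth $O(T)$. By Barrington's theorem, these functions have five-state programs of a common length $L_0=2^{O(T)}$. The constants in these bounds do not depend on $C_1$.

*Adding the correction.* Let $D=10T$, and choose $C_1$ so that $K\ge D(D+1)qL_0$. Group the copies into consecutive blocks of $L_0$, numbered from $1$. Assign block $s(Dq+\nu)$ to $\chi_\nu$, for $1\le s\le D$. These block numbers are distinct because $0\le s\nu<Dq$.

In an assigned block, replace each vertex by five vertices that record the state of the program, starting in state $1$. Each copy executes one instruction, in the layer where the required digit can be read. At the end of the block, merge the five vertices by edges of multiplier $1$. Their offset is zero for state $1$ and $(-1)^{s+1}\binom Dsw_\nu$ for the other states. Delete unreachable vertices.

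Paths in the new network correspond bijectively to the old paths and have the same multipliers. Their values change by
$$O\Big(2^D\sum|w_\nu|\Big)=O(\varepsilon^3Y^5)=o(\varepsilon^2/K).$$
The intended path therefore still wins.

Put $\tau_\nu=b^{p(Dq+\nu)L_0/K}$. At the end of block $s(Dq+\nu)$, the intended path has accumulated the multiplier $\tau_\nu^s$. Its offset thus increases by
$$\sum_\nu w_\nu\chi_\nu(j)\sum_{s=1}^D(-1)^{s+1}\binom Ds\tau_\nu^s=\sum_\nu w_\nu\chi_\nu(j)\big(1-(1-\tau_\nu)^D\big).$$
Since $|1-\tau_\nu|\le4\varepsilon Y\le\varepsilon^{1/2}$, this is within $\varepsilon^{5T}$ of $\widetilde E(j)$, and hence within $2\varepsilon^{5T}$ of $E(j)$. ∎

### 4.5 Dominance with Long Cycles

It remains to realize the compressed network with few sources. One-way paths allow us to add duration without adding rewards.

**Theorem 7.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $T$ and all $1\le m\le T$. Some MDP with at most $2^{CT}$ sources, each of minimum cycle length at most $2^{CmT}$, has a dominant peak that changes at least $2^{mT^2}$ times.*

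*Proof.* Take the network $[-\rho^2]$ of Theorem 3 for the set $B$ of Theorem 6. Replace its selectors by equally scaled substitutes, one at a time, starting at the entry.

At each replacement, the selector still receives its original input. The part of the network between it and the entry has Lipschitz constant at most $\exp(4^T\varepsilon Y)\le2$. On the intervals of Theorem 3, the output on input $0$ therefore changes in total by at most
$$4^T\cdot2\cdot(2/h^4)^T\cdot2\varepsilon^{5T}\le4(8\varepsilon)^T<\tfrac14.$$
After forking, the best exit still changes at least $2|B|^T\ge2^{mT^2}$ times. The network has $2^{O(T)}$ edges. Give the fork edge multiplier $1$.

Number the vertices topologically by $\pi$, with $\pi(\text{entry})=0$. On each edge $(u,v)$, add $(2Y+4)(\pi(v)-\pi(u))$ to the exponent $\ell_e$, and multiply the offset by $\gamma_0^{-(2Y+4)\pi(u)}$. Path values on input $0$ are unchanged. For some $H=2^{O(mT)}$, we now have
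$$4\le\ell_e\le H,\qquad 1/(1-\gamma_0)\le H.$$
Scale the forked network so that all offset coefficients have absolute value at most $1$.

Replace each edge by a one-way path of $\ell_e$ steps. Give each exit a self-loop, reward $1$ and potential $1/(1-\gamma)$. At every other network vertex, use reward zero and
$$\Phi_u=M^{\omega(u)}(\gamma+\gamma^2+\gamma^3).$$
Here $M=H^6$, and $\omega(u)$ is the largest number of network edges on a path from $u$ to an exit.

For an edge $(u,v)$, the first three Taylor coefficients of $\gamma^{\ell_e}\Phi_v$ at $\gamma_0$ are $O(H^5M^{\omega(u)-1})$. Equation (3) is therefore satisfied by three rewards of the form
$$M^{\omega(u)}+O\big(H^5M^{\omega(u)-1}\big).$$
For large $T$, these are positive and at most $r_{\max}=2M^{\omega(\text{entry})}$. All remaining states get reward zero.

To make the MDP strongly connected, add a path of $L$ steps from each exit back to the entry, with no rewards in its interior. Choose $L=O(H\log r_{\max})$ so that $\gamma^{L-1}r_{\max}<1$ for all $\gamma\le(1+\gamma_0)/2$. Leaving an exit then earns at most
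$$1+\frac{\gamma^Lr_{\max}}{1-\gamma}<\frac1{1-\gamma},$$
so an optimal agent never leaves. Thus (4) applies.

There are $2^{O(T)}$ sources. Each lies on a cycle of length at most $H\omega(\text{entry})+L=2^{O(mT)}$. ∎

*Proof of Theorem 1.* Theorem 2 gives the upper bounds. Theorem 4 gives the lower bound for grid worlds. Its version with a stay action also gives $\log N(k,\phi)=\Omega(\log^2k)$ for every $\phi\ge1$, which suffices when $\phi<k$.

For $\phi\ge k$, apply Theorem 7 with
$$T=\left\lfloor\frac{\log k}{C}\right\rfloor,\qquad m=\min\left\{T,\left\lfloor\frac{\log\phi}{CT}\right\rfloor\right\}\ge1.$$
Then $\log N(k,\phi)\ge mT^2=\Omega(\log k\cdot\min\{\log(k\phi),\log^2k\})$. ∎

## 5 Conclusion

We have determined, up to a constant in the exponent, how many times the dominant peak can change with the discount factor. The answer depends on the number of reward sources and their minimum cycle length. It rises from $k^{\Theta(\log k)}$ for short cycles to $k^{\Theta(\log^2k)}$ once cycles have length $k^{\Theta(\log k)}$, and longer cycles do not raise it further.

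These are worst-case results about exact optimality. Our examples use finely tuned rewards, and their changes occur in a narrow range of discount factors with very small differences in value. We have not determined the constants in the exponents, or the number of changes when the rewards are small integers.
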